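# Capacity of the Corrupting Channel: Recognizing Errorfully Observed Networks That Cannot Be Matched

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the corrupting channel model, each vertex pair of an $n$-vertex graph is flipped independently with probability $p$, and the vertex labels are then shuffled. The model was introduced to decide when the shuffle of a known graph can be undone. We ask how many different graphs can be told apart from a single output, that is, what the capacity of the channel is. We determine it to within $o(n\log n)$ for every sequence of noise levels. For fixed $\lambda=n(1-2p)^2/\log n$, the capacity is sublinear in $n$ when $\lambda<1$ and asymptotic to $\frac{(\lambda-1)^2}{4\lambda}n\log n$ when $\lambda>1$, although no graph is matchable for $\lambda<4$. When $\lambda\to\infty$, the shuffle costs $n\log\min\{n,n^{3/2}(1-2p)^2\}$ nats to first order, and we find the exact trade-off between capacity and the fraction of vertices that can be matched. Graph matching attains these limits as a recognition rule, even when the correspondence it returns is wrong at almost every vertex.

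*Keywords:* Graph matchability, corrupting channel, channel capacity, phase transition

## 1 Introduction

Networks are often recorded with errors and without reliable vertex identities. This happens by accident in biological measurements, and by design when a social network is anonymized (Narayanan and Shmatikov, 2009). Such an observation raises two questions: which network is it, and which vertex is which? The usual approach to the first goes through the second. One aligns the observation with each candidate and keeps the candidate that fits best. This suggests that large collections of networks can be recognized only at noise levels where they can be aligned. We show that this is false, and find the limit of recognition.

### 1.1 The graph recognition problem

For adjacency matrices $A$ and $B$, the graph matching problem (GMP) is to minimize $\|A-P^TBP\|_F$ over the set $\Pi_n$ of permutation matrices. Its statistical limits are well understood for correlated Erdős–Rényi graphs (Cullina and Kiyavash, 2017; Wu et al., 2022). For Gaussian edge weights with correlation $\rho$, the threshold is $n\rho^2=4\log n$, both for recovering the correspondence (Ganassali, 2022; Wu et al., 2022) and for detecting that the two graphs are related (Wu et al., 2023).

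Arroyo et al. (2021) removed the distributional assumption on $A$. In their corrupting channel the input is an arbitrary graph, and the solution of the GMP is the maximum likelihood estimator (MLE) of the shuffle. They give conditions on the input under which this estimator is consistent.

Because the input is arbitrary, one can also optimize over it. The *graph recognition problem* is to identify $A$, known only to lie in a family $\mathcal F$, from one output $B$. How large can $\mathcal F$ be, and must the graphs in a largest family be matchable?

### 1.2 Graph recognition and channel capacity

Let $\kappa$ be the capacity of one binary symmetric channel. Without the shuffle, the capacity would be $\binom n2\kappa$, and the shuffle costs between $0$ and $\log n!$. For noiseless random graphs it costs essentially all of $\log n!$ (Choi and Szpankowski, 2012). Lyzinski (2018) studied the information lost by shuffling correlated stochastic blockmodels. These works fix the law of the input. To our knowledge, the optimal cost has not been determined for noisy graphs. When $\binom n2\kappa$ is of order $n\log n$, this cost decides the leading term of the capacity.

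The closest capacity results concern shuffled symbols (Makur, 2020; Tang and Polyanskiy, 2023) and shuffled strings. For noisy strings, Shomorony and Heckel (2021) proved in a range of parameters that it is optimal to give every string its own index. Liu and Raviv (2026) determined the capacity of the noisy shuffling channel, using a converse that approximates the law of a noisy string by a mixture over a list. A graph differs from a collection of strings because every symbol belongs to two shuffled objects. We find that making every vertex identifiable is optimal at low noise, but not at high noise, where it needs four times the signal strength required for a capacity of order $n\log n$.

Section 2 defines the model and the recognition rule. Section 3 states the capacity theorem, and Section 4 compares recognition with matchability. Section 5 discusses what remains open. All proofs are in the Appendix.

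## 2 Maximum likelihood recognition and graph matching

### 2.1 Uniformly corrupting channel

Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. Logarithms are natural, and $t_+=\max\{t,0\}$.

**Definition 1** (Arroyo et al., 2021). Let $A\in\mathcal G_n$, $p\in(0,1/2)$ and $P\in\Pi_n$. Obtain $A'$ from $A$ by flipping each vertex pair independently with probability $p$, and let $B=PA'P^T$. We write $B\sim\mathrm C(A,p,P)$.

The noise level may depend on $n$. Throughout, we use
$$N=\binom n2,\qquad \rho=1-2p,\qquad \lambda=\frac{n\rho^2}{\log n},\qquad \kappa=\log 2+p\log p+(1-p)\log(1-p).$$
Note that $\rho^2/2\le\kappa\le\rho^2/2+\rho^4$.

The likelihood of $(A,P)$ is a decreasing function of the number of disagreements between $A$ and $P^TBP$. With $P$ as a nuisance parameter, the MLE of $A\in\mathcal F$ therefore solves one GMP for each candidate:
$$\hat A\in\operatorname*{arg\,min}_{A\in\mathcal F}\ \min_{P\in\Pi_n}\|A-P^TBP\|_F^2.\tag{1}$$
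We count ties between candidates as errors.

### 2.2 Recognizable families

Fix an error tolerance $\epsilon\in(0,1)$. Implied constants may depend on it.

**Definition 2.** An estimator $\hat A(B)$ *recognizes* $\mathcal F\subseteq\mathcal G_n$ if $\mathbb P(\hat A\ne A)\le\epsilon$ whenever $B\sim\mathrm C(A,p,P)$ with $A\in\mathcal F$ and $P\in\Pi_n$. Let $M_n$ be the largest size of a family that some estimator recognizes.

Let $\mu_A$ be the law of $B$ when $P$ is uniform. Write $\mathcal C(\mathcal F)$ for the maximum of the mutual information $I(A;B)$ over all laws of $A$ on $\mathcal F$, where $B\sim\mu_A$ given $A$. The *capacity* of the channel is $\mathcal C_n=\mathcal C(\mathcal G_n)$. Although the channel is used only once, its capacity controls $M_n$.

**Proposition 3.** *Every recognizable family satisfies*
$$\log|\mathcal F|\le\mathcal C(\mathcal F)+\frac{2n\rho}{\sqrt{1-\epsilon}}+\log\frac2{1-\epsilon}.$$

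## 3 Capacity of the corrupting channel

Our main result has three parts. Along subsequences, they cover every sequence of noise levels.

**Theorem 4.** *Let $p=p_n\in(0,1/2)$ and $n\to\infty$.*

*i. If $\lambda\le1-\eta$ for a fixed $\eta\in(0,1)$, then*
$$\log M_n=O\big(n^{1-\eta^2/16}\big).$$

*ii. If $\lambda=\Theta(1)$, then*
$$\log M_n=\frac{(\lambda-1)_+^2}{4\lambda}\,n\log n+O\big(n\sqrt{\log n}\big).$$

*iii. If $\lambda\to\infty$, then, with $K_n=\min\{n,\,n^{3/2}\rho^2\}$,*
$$\log M_n=N\kappa-n\log K_n+o(n\log n).$$

*The same statements hold for $\mathcal C_n$ in place of $\log M_n$. In parts ii and iii, families of the stated size are recognized by the MLE (1).*

The elementary lower bound $N\kappa-\log n!$ is $(\lambda/4-1+o(1))\,n\log n$ in the range of part ii, so its leading term is positive only for $\lambda>4$. The true transition is at $\lambda=1$. At $\lambda=4$ the capacity is already $(9/16+o(1))\,n\log n$.

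The constructions explain the formulas. Divide the vertices into $K$ classes, and make each pair of classes either complete or empty. Such a graph has about $K^2/2$ free bits, so roughly $\sqrt n$ classes suffice to store order $n\log n$ nats. (The same balance of $K^2$ against $n\log K$ appears in graphon estimation; see Gao et al., 2015.) The receiver needs only the class of each vertex, which costs about $\frac12\log n$ nats rather than $\log n$. As the noise decreases, repeating a bit across a block becomes wasteful and more classes are needed. This gives part iii.

In part ii, a further device is needed. We set aside $n/\lambda$ *anchor* vertices that carry no message. They fall into so few classes that locating them is nearly free. Their edges supply the $\frac12\log n$ nats that locate each remaining vertex. The pairs of remaining vertices then carry
$$\binom{n-n/\lambda}{2}\kappa\approx\frac{(\lambda-1)^2}{4\lambda}\,n\log n$$
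nats.

The main work is to show that no family does better. We process the vertices of the output in turn. Each is either relabeled from a short list or deleted, and deleting a vertex when $k$ others remain costs about $(k\kappa-\frac12\log n)_+$ nats. What survives is a blockmodel with too few parameters to matter. The sum of the deletion costs over $k$ is the expression in part ii.

Part iii contains a second transition, at $\rho=n^{-1/4}$.

**Corollary 5.** *If $\rho=n^{-a+o(1)}$ with $0\le a<1/2$, then the capacity lost to the shuffle is*
$$N\kappa-\mathcal C_n=\big(\min\{1,\tfrac32-2a\}+o(1)\big)\,n\log n.$$

## 4 Recognition without matchability

We now ask how well the graphs in a large recognizable family can be matched. We use a weak notion of matching, in which the estimator is told $A$ and receives credit for each correct vertex.

**Definition 6.** The *matchable fraction* $\phi(A)$ is the largest expected fraction of vertices of $B$ whose identity in $A$ is correctly guessed by a function of $(A,B)$, when $B\sim\mathrm C(A,p,P)$ and $P$ is uniform.

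If the MLE of the shuffle is consistent, or mismatches only $o(n)$ vertices with high probability, then $\phi(A)\to1$.

**Proposition 7.** *If $\lambda\in(0,4)$ is fixed, then $\max_{A\in\mathcal G_n}\phi(A)\le(2-4/\lambda)_++o(1)$.*

Thus no graph is matchable for $\lambda<4$. For $1<\lambda\le2$, the rule (1) identifies the correct graph among $e^{\Theta(n\log n)}$ candidates, while every estimator of the correspondence is wrong at almost every vertex.

For large $\lambda$, matchable graphs exist, but insisting on them has a price.

**Theorem 8.** *Suppose $\lambda\to\infty$, and fix $\phi\in[0,1)$. Let $M_n(\phi)$ be the largest size of a recognizable family all of whose members satisfy $\phi(A)\ge\phi$. Then*
$$\log M_n(\phi)=N\kappa-\phi\,n\log n-(1-\phi)\,n\log K_n+o(n\log n).$$
*Families of this size are recognized by the MLE (1).*

Every subfamily of a recognizable family is recognizable, so Theorem 8 has the following consequence.

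**Corollary 9.** *Let $\rho=n^{-a+o(1)}$ with $1/4<a<1/2$. Let $\mathcal F_n$ be recognizable, with $\log|\mathcal F_n|=\log M_n-o(n\log n)$. For every fixed $\phi>0$, the proportion of $A\in\mathcal F_n$ with $\phi(A)\ge\phi$ is $e^{-\Omega(n\log n)}$.*

## 5 Discussion

Approximate symmetries are the obstruction to consistency in the theory of Arroyo et al. (2021). For recognition they are useful, because the receiver spends no information on distinguishing vertices that play the same role. At high noise, the largest recognizable families must exploit this.

The results also apply to a network released after edge randomization and relabeling. For fixed $\lambda<1$, the release carries $o(1)$ nats per vertex about the network, under every prior. Without relabeling, it could carry about $\frac\lambda4\log n$ nats per vertex. For $1<\lambda\le2$, it can carry order $\log n$ nats per vertex even though almost no vertex can be re-identified.

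Several questions remain. Part i of Theorem 4 is only an upper bound, and we do not expect its exponent to be sharp. The trade-off in Theorem 8 is not determined for bounded $\lambda$. Our families are random and are decoded by exhaustive search, so efficient recognition at capacity is open. So is the capacity of the heterogeneous corrupting channel.

## A Proof of main results

We code edges as $+1$ and non-edges as $-1$, and set $A_{vv}=1$. Let $x_i$ be the vertex of $A$ that appears as vertex $i$ of $B$. Let $\mu_0$ be the uniform law on $\mathcal G_n$, with expectation $\mathbb E_0$. Given $(A,x)$, the density of $B$ with respect to $\mu_0$ is
$$\prod_{i<j}\big(1+\rho B_{ij}A_{x_ix_j}\big).\tag{2}$$
Under this law, the logarithms of the factors are independent, with mean $\kappa$ and variance
$$p(1-p)\log^2\frac{1-p}{p}\le\rho^2.\tag{3}$$
The inequality holds because the geometric mean of $p$ and $1-p$ is at most their logarithmic mean. We write $D$ for Kullback–Leibler divergence and $H$ for entropy.

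We prove upper bounds on capacities and lower bounds on the sizes of families recognized by (1). Proposition 3 transfers each bound to the other quantity, since $n\rho+1$ is absorbed by every error term in Theorems 4 and 8. Part iii of Theorem 4 is the case $\phi=0$ of the bounds proved for Theorem 8.

### A.1 Proof of Proposition 3

This is Wolfowitz's strong converse, with a variance bound of the kind used by Polyanskiy and Verdú (2014). Let $\mu^*$ be the output law of an input attaining $\mathcal C(\mathcal F)$. Then $D(\mu_A\|\mu^*)\le\mathcal C(\mathcal F)$ for all $A\in\mathcal F$ (Gallager, 1968, Theorem 4.5.1).

The function $\imath_A(B)=\log(\mu_A(B)/\mu^*(B))$ is invariant under relabeling $B$. It therefore has the same law under $\mu_A$ as under the product measure $\mathrm C(A,p,I)$. Both $\mu_A$ and $\mu^*$ are mixtures of the laws (2), so flipping one pair changes $\imath_A$ by at most $2\log\frac{1-p}p$. By the Efron–Stein inequality and (3), its variance is at most $4N\rho^2\le2n^2\rho^2$.

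Put $t=2n\rho/\sqrt{1-\epsilon}$. Chebyshev's inequality gives $\mu_A(\imath_A>\mathcal C(\mathcal F)+t)\le(1-\epsilon)/2$. Since $\mu_A(\hat A=A)\ge1-\epsilon$,
$$\mu^*(\hat A=A)\ge\tfrac{1-\epsilon}{2}\,e^{-\mathcal C(\mathcal F)-t}.$$
Summing over $A\in\mathcal F$ proves the claim. ∎

### A.2 Proof of the upper bounds in Theorem 4, parts i and ii

Both follow from one finite-sample inequality.

**Lemma 10.** *Let $\alpha\in(1,2]$, and let $m\ge1$ and $1\le b\le n$ be integers. Put*
$$s=1-\frac1\alpha,\qquad L=\Big\lceil\frac nb\Big\rceil,\qquad \bar\kappa=\frac{\alpha\rho^2}{2(1-\rho^2)},\qquad\theta_k=2e^{s(k\bar\kappa-\log m)},$$
*and let $\psi_t=\theta_{n-1}\theta_{n-2}\cdots\theta_{n-t}$, with $\psi_0=1$. Then*
$$s\,\mathcal C_n\le\frac{s\bar\kappa nb}2+b(1+\log L)+mL\log n+(mL)^2+\log\sum_{t=0}^n\binom nt\psi_t.\tag{4}$$

The proof uses the order-$\alpha$ information of Sibson (1969). It also uses Maurey's empirical method (Pisier, 1981), which here plays the role of the soft covering lemma of Wyner (1975).

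*Proof.* Fix a law for $A$. For functions of $(A,B)$, define the norm
$$\|F\|=\mathbb E_0\big[(\mathbb E_A|F|^\alpha)^{1/\alpha}\big].$$
Write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm under independent uniform signs.

**Step 1: three facts about these norms.** Let $Z(A,B)$ be the density of $\mu_A$, and put $\imath=\log(Z/\mathbb E_AZ)$. Under the true joint law of $(A,B)$, two applications of Jensen's inequality give
$$\|Z\|=\mathbb E\Big[\big(\mathbb E[e^{(\alpha-1)\imath}\mid B]\big)^{1/\alpha}\Big]\ge e^{sI(A;B)}.\tag{5}$$

Next, split the entries of $B$ as $(Y,B')$. Let $\omega$ be an auxiliary random variable. Suppose $G_\omega(A,B')\ge0$ and $\|g_\omega(A,\cdot)\|_\alpha\le\theta$ for all $A$ and $\omega$. Then
$$\big\|\mathbb E_\omega[g_\omega(A,Y)\,G_\omega(A,B')]\big\|\le\theta\,\|\mathbb E_\omega G_\omega\|.\tag{6}$$
To see this, move the average over $Y$ inside the power $1/\alpha$ by Jensen's inequality, and then apply Minkowski's inequality in $Y$.

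Finally, $0\le\binom\alpha{2j}\le\binom\alpha2$ for $j\ge1$. Hence, for a single sign $y$,
$$\|1\pm\rho y\|_\alpha=\Big(1+\sum_{j\ge1}\binom\alpha{2j}\rho^{2j}\Big)^{1/\alpha}\le e^{s\bar\kappa}.\tag{7}$$

**Step 2: intermediate models.** Partition the vertices of $B$ into blocks $V_1,\dots,V_L$, all of size $b$ except that the last may be smaller. Take $0\le\ell\le L$, a set $T\subseteq V_1\cup\dots\cup V_\ell$ of deleted vertices, and fixed lists $S=(S_1,\dots,S_\ell)$ with each $S_h\in[n]^m$. Draw labels as follows.

- For $h\le\ell$, each $i\in V_h\setminus T$ independently receives a uniformly chosen entry $x_i$ of $S_h$.
- Independently, $V_{\ell+1}\cup\dots\cup V_L$ is labeled by a uniform injection into $[n]$.

Define
$$Z_{\ell,T,S}=\mathbb E_x\prod\big(1+\rho B_{ij}A_{x_ix_j}\big),$$
where the product is over pairs of undeleted vertices in different blocks. For each $A$, this is a probability density in $B$. Write $Z_0$ for the case $\ell=0$. At most $nb/2$ pairs lie within blocks, so (6) and (7) give
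$$\|Z\|\le e^{s\bar\kappa nb/2}\,\|Z_0\|.\tag{8}$$

**Step 3: making one block independent.** Consider $Z_{\ell-1,T,S}$. Let $J=[n]\setminus(T\cup V_\ell)$, and condition on $\omega=(x_j)_{j\in J}$. The $b'=|V_\ell|$ labels in $V_\ell$ are then sampled without replacement from the set $R$ of labels not used by later blocks. We have $|R|=|V_1|+\dots+|V_\ell|\ge\ell b'$. The ratio of this law to sampling with replacement is at most
$$\prod_{j=0}^{b'-1}\Big(1-\frac j{\ell b'}\Big)^{-1}\le\prod_{j=0}^{b'-1}\Big(1-\frac j{b'}\Big)^{-1/\ell}\le e^{b/\ell}.$$
For $y\in\{\pm1\}^J$, let
$$f_v(y)=\prod_{j\in J}(1+\rho y_jA_{vx_j}).$$
Write $f_R$ for the average of $f_v$ over $v\in R$, and use the same notation for a list. With $Y_i=(B_{ij})_{j\in J}$, we obtain
$$Z_{\ell-1,T,S}\le e^{b/\ell}\,\mathbb E_\omega\Big[G_\omega\prod_{i\in V_\ell}f_R(Y_i)\Big],\tag{9}$$
where $G_\omega$ collects the factors with both endpoints in $J$.

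**Step 4: relabeling or deleting its vertices.** Let $S'=(v_1,\dots,v_m)$ have independent uniform entries from $R$, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. For each $y$, symmetrization and $\alpha\le2$ give
$$\mathbb E|f_R-f_{S'}|^\alpha\le\Big(\frac2m\Big)^\alpha\mathbb E\Big|\sum_h\varepsilon_hf_{v_h}\Big|^\alpha\le\Big(\frac2m\Big)^\alpha\mathbb E\Big(\sum_hf_{v_h}^2\Big)^{\alpha/2}\le\Big(\frac2m\Big)^\alpha\sum_h\mathbb Ef_{v_h}^\alpha.$$
Average over $y$ and use (7). For each $(A,\omega)$, there is then a list $S^*$ with
$$\|f_R-f_{S^*}\|_\alpha\le2m^{-s}e^{s\bar\kappa|J|}=\theta_{|J|}.$$

Substitute $f_R=f_{S^*}+(f_R-f_{S^*})$ in (9) and expand. There is one term for each set $U\subseteq V_\ell$ of vertices that take the second summand. The rows $Y_i$, $i\in U$, are disjoint collections of entries of $B$, and each occurs in only one factor. By (6), the norm of this term is at most
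$$\theta_{|J|}^{|U|}\,\Big\|\mathbb E_\omega\Big[G_\omega\prod_{i\in V_\ell\setminus U}f_{S^*}(Y_i)\Big]\Big\|.$$

The list $S^*$ depends on $(A,\omega)$. All remaining factors are nonnegative, so we may bound the product for $S^*$ by the sum of the products for all $S_\ell\in[n]^m$. Also, $|J|\le n-|T|-|U|$ and $\theta_k$ increases with $k$, so $\psi_{|T|}\theta_{|J|}^{|U|}\le\psi_{|T\cup U|}$. Therefore
$$\psi_{|T|}\,\|Z_{\ell-1,T,S}\|\le e^{b/\ell}\sum_{U\subseteq V_\ell}\ \sum_{S_\ell\in[n]^m}\psi_{|T\cup U|}\,\|Z_{\ell,T\cup U,(S,S_\ell)}\|.\tag{10}$$

**Step 5: the final model.** For fixed $T$ and $S$, the density $Z_{L,T,S}$ depends on $A$ only through at most $(mL)^2$ fixed entries. As $A$ varies, it ranges over at most $2^{(mL)^2}$ probability densities. Bounding it by their sum gives $\|Z_{L,T,S}\|\le2^{(mL)^2}$. Iterating (10) now yields
$$\|Z_0\|\le e^{b(1+\log L)}\,n^{mL}\,2^{(mL)^2}\sum_{T\subseteq[n]}\psi_{|T|}.$$
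Together with (5) and (8), this proves (4). ∎

*Part i.* Take $s=\eta/2$, $m=\lceil n^{1/2-\eta/8}\rceil$ and $b=\lceil n^{1-\eta/16}\rceil$. Then $\alpha\lambda\le1-\eta/2$, so
$$n\bar\kappa\le(1/2-\eta/4)\log n+o(1),\qquad\theta_n=O(n^{-\eta^2/16}).$$
The last term of (4) is at most $n\log(1+\theta_n)=O(n^{1-\eta^2/16})$. The other terms are $O(n^{1-\eta/16}\log n)$, which is smaller. ∎

*Part ii.* Take $s=(\log n)^{-1/2}$, $m=\lceil\sqrt n/\log n\rceil$ and $b=\lceil n/\log n\rceil$. The first four terms of (4) are $O(n)$. The last is at most
$$n\log4+s\sum_{k=0}^{n-1}(k\bar\kappa-\log m)_+\le n\log4+s\,\frac{(n\bar\kappa-\log m)_+^2}{2\bar\kappa}.$$
Here $n\bar\kappa=\frac\lambda2\log n+O(\sqrt{\log n})$ and $\log m=\frac12\log n+O(\log\log n)$. Dividing by $s$ gives the required upper bound. ∎

### A.3 Proof of the lower bounds in Theorems 4 and 8

**The random graph.** Fix an assignment $z^0$ of vertices to classes. Each class is either a *message class* or an *anchor class*. Let $n_1$ be the number of message vertices.

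Let $W$ be a symmetric matrix indexed by the message classes, with independent uniform signs on and above the diagonal. Independently, let $\Xi$ be a matrix of independent uniform signs, with rows indexed by message classes and columns by anchor classes.

For $z$ in the set $\mathcal Z$ of rearrangements of $z^0$, define a graph $A(W,z)$. A pair $\{i,j\}$ has sign $W_{z_iz_j}$ if both vertices are message vertices, $\Xi_{z_iz_j}$ if only $i$ is, and $-1$ if neither is. The graphs $A(W,z)$ are exactly the relabelings of $A(W,z^0)$.

Let $\Lambda(W,z)$ be the density of $\mathrm C(A(W,z),p,I)$ at $B$. Let $\bar\Lambda(z)$ be its average over $W$, with $B$ and $\Xi$ held fixed. Now draw $z$ uniformly, draw $B\sim\mathrm C(A(W,z),p,I)$, and put
$$X=\log\frac{\Lambda(W,z)}{\bar\Lambda(z)},\qquad\Delta=\log\frac{\sum_{z'\in\mathcal Z}\bar\Lambda(z')}{\bar\Lambda(z)}.$$
Since $\bar\Lambda(z)$ is the density of $B$ given $(z,\Xi)$,
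$$\Delta\ge0,\qquad\mathbb E\Delta=H(z\mid B,\Xi),\qquad\mathbb Ee^{\Delta}=|\mathcal Z|.\tag{11}$$

The next lemma is Shannon's random coding argument, applied to the rule (1).

**Lemma 11.** *Suppose $\mathbb P(X-\Delta<\tau)\le\epsilon/8$. Let $\mathcal E\subseteq\mathcal G_n$ satisfy $\mathbb P(A(W,z^0)\in\mathcal E)\ge3/4$. Then (1) recognizes a subfamily of $\mathcal E$ of size $M=\lfloor\epsilon e^\tau/16\rfloor$.*

*Proof.* Form $2M$ candidates using one $\Xi$ and independent copies of $W$. If (1) errs on the candidate $W$, then $\Lambda(W',z')\ge\Lambda(W,z)$ for another candidate $W'$ and some $z'$. Given $(W,z,\Xi,B)$, Markov's inequality bounds the probability of this event, for one $W'$, by $e^{\Delta-X}$. The expected error probability of each candidate is thus at most $\epsilon/8+2Me^{-\tau}\le\epsilon/4$.

Each candidate therefore lies in $\mathcal E$ and has error probability at most $\epsilon$ with probability at least $1/2$. Some realization has $M$ such candidates. They are distinct because ties count as errors, and discarding the others cannot increase their error probabilities. The rule (1) is invariant under relabeling $B$, so the bound holds for every $P$. ∎

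**The cost of repetition.** If one uniform sign is sent $w$ times, the outputs have density
$$g_w(y)=\tfrac12\prod_{j\le w}(1+\rho y_j)+\tfrac12\prod_{j\le w}(1-\rho y_j).$$
When $Y$ has this density,
$$\mathbb Eg_w(Y)=\mathbb E_0g_w^2=\sum_{j\ge0}\binom w{2j}\rho^{4j}\le\exp\Big\{\binom w2\rho^4\Big\}.\tag{12}$$

Let $w_{ab}$ be the number of vertex pairs governed by $W_{ab}$. Factors involving anchors cancel in $X$, so
$$X=\sum_{\text{message pairs}}\log\big(1+\rho B_{ij}W_{z_iz_j}\big)-\log\prod_{a\le b}g_{w_{ab}},$$
where each $g_{w_{ab}}$ is evaluated on its own block of $B$. These blocks are independent given $z$.

Suppose every message class has at most $\lceil n/K\rceil$ vertices, where $K\le n$. Then $\rho^4\sum_{a\le b}\binom{w_{ab}}2$ is at most $\rho^4n^4/K^2$, and it is zero if $K=n$. Apply Chebyshev's inequality and (3) to the sum, and Markov's inequality and (12) to the product. This gives
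$$X\ge\binom{n_1}2\kappa-O_{\mathbb P}(n)\qquad\text{if }K=n\text{ or }K=\Omega(n^{3/2}\rho^2).\tag{13}$$

*Theorem 4, part ii.* The lower bound is trivial for $\lambda\le1$, so let $\lambda>1$. Divide $n_0=\lfloor n/\lambda\rfloor$ anchors as evenly as possible into $r=\lceil\log^2n\rceil$ classes. Divide the other $n_1=n-n_0$ vertices as evenly as possible into $K=\lceil\sqrt n\log n\rceil$ message classes, allowing empty ones. By (13),
$$X\ge\frac{(\lambda-1)^2}{4\lambda}\,n\log n-O_{\mathbb P}(n).$$
By (11), Markov's inequality and Lemma 11, it suffices to show that $H(z\mid B,\Xi)=O(n\sqrt{\log n})$.

Let $\sigma$ record which vertices of $B$ are anchors, together with their classes. Then $H(\sigma)\le n\log(r+1)=O(n\log\log n)$. Given $\sigma$, fix a message vertex $i$, and define for each message class $a$
$$\ell_a=\prod_{j\text{ anchor}}\big(1+\rho B_{ij}\Xi_{az_j}\big).$$
These are functions of $(B,\Xi,\sigma)$. Entropy is at most cross-entropy, so the conditional entropy of $z_i$ is at most $\mathbb E\log(\sum_a\ell_a/\ell_{z_i})$.

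Condition on $z$, on row $z_i$ of $\Xi$, and on the pairs joining $i$ to the anchors. The other rows of $\Xi$ remain uniform. For $a\ne z_i$, the conditional mean of $\ell_a$ is therefore $g=\prod_{h\le r}g_{w_h}$, where $w_h$ is the size of anchor class $h$. Jensen's inequality gives
$$\mathbb E\log\frac{\sum_a\ell_a}{\ell_{z_i}}\le\mathbb E\log\Big(1+\frac{Kg}{\ell_{z_i}}\Big)\le\log(1+\mathbb Eg)+\mathbb E(\log K-\log\ell_{z_i})_+.$$

By (12), $\mathbb Eg\le\exp\{\rho^4n^2/(2r)\}=O(1)$. By (3), $\log\ell_{z_i}$ has mean $n_0\kappa\ge\frac12\log n-1$ and variance at most $n_0\rho^2\le\log n$. The right side is thus $O(\sqrt{\log n})$. Summing over $i$ and adding $H(\sigma)$ completes the proof. ∎

*Theorem 8.* Fix $\delta>0$ with $\phi+2\delta<1$, and use no anchors. Give $n_2=\lceil(\phi+2\delta)n\rceil$ vertices a class each, and call them singletons. Divide the rest as evenly as possible into $K=\lceil K_n\rceil$ classes. Then $|\mathcal Z|\le n^{n_2}K^{n-n_2}$. By (11) and (13),
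$$X-\Delta\ge N\kappa-n_2\log n-(n-n_2)\log K-O_{\mathbb P}(n).\tag{14}$$

We check that $A=A(W,z^0)$ has $\phi(A)\ge\phi$ with high probability. Let $\pi$ be a permutation that moves at least $\delta n$ singletons. All but at most $n/2$ of the pairs $e$ of moved singletons have $\pi(e)\ne e$. Among these we can select at least a third so that no selected pair is the image of another. For large $n$, this gives at least $\delta^2n^2/7$ pairs.

Each selected pair has its own entry of $W$. Conditionally on all other entries, the events $A_e\ne A_{\pi(e)}$ are independent and have probability $1/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such $\pi$ creates at least $\delta^2n^2/20$ disagreements.

For such an $A$, each of these permutations fits the output at least as well as the truth with probability at most $\exp\{-\rho^2\delta^2n^2/40\}=o(1/n!)$. This is the union bound of Arroyo et al. (2021). The GMP therefore matches at least $(\phi+\delta)n$ vertices with probability $1-o(1)$, and so $\phi(A)\ge\phi$.

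Apply Lemma 11 with (14) and $\mathcal E=\{A:\phi(A)\ge\phi\}$, and let $\delta\to0$. ∎

### A.4 Proof of the upper bound in Theorem 8

Many similar rows make the output predictable, while few similar rows make the shuffle expensive. Shomorony and Heckel (2021) exploit this trade-off for strings. In a graph, similar rows are also similar columns, and the resulting blocks determine $K_n$.

Fix $\delta\in(0,1/2)$, and put
$$\beta=\frac{\delta^2}{512},\qquad k=\Big\lceil\frac n{K_n}\sqrt{\frac{\log n}\beta}\,\Big\rceil,\qquad m=\frac{2k}\delta.$$
For large $n$, we have $2\le k=o(n)$ and $\log m=\log(n/K_n)+O(\log\log n)$.

Let $d(u,v)$ be the Hamming distance between rows $u$ and $v$ of $A$. Call $v$ *heavy* if the ball $\Gamma(v)=\{u:d(u,v)\le\beta n\}$ has at least $m$ elements. All estimates below are uniform in $A$.

**Case 1: fewer than $\delta n$ vertices are heavy.** For fixed $A$ and a uniform permutation $x$,
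$$D(\mu_A\|\mu_0)=N\kappa-I(x;B)=N\kappa-\log n!+H(x\mid B).$$
Let $J=\{1,\dots,\lceil\delta n\rceil\}$. Then
$$H(x\mid B)\le|J|\log n+\sum_{i\notin J}H(x_i\mid B,x_J).$$
For $i\notin J$, let $\tilde x_i$ maximize the score $\sum_{j\in J}B_{ij}A_{ux_j}$ over $u$.

Condition on $x_i=v$, and take $u$ with $d(u,v)>\beta n/2$. The labels $x_J$ are sampled without replacement from $[n]\setminus\{v\}$. By Hoeffding's inequality for such samples, rows $u$ and $v$ differ in at least $\beta\delta n/4$ sampled positions, except with probability $e^{-\Omega(n)}$. In that event, $u$ scores at least as high as $v$ with probability at most $e^{-\beta\delta n\rho^2/8}=n^{-\omega(1)}$. Thus $d(\tilde x_i,x_i)\le\beta n/2$ with probability $1-o(1)$.

When this holds, the list $\{u:d(u,\tilde x_i)\le\beta n/2\}$ contains $x_i$ and is contained in $\Gamma(x_i)$. So with probability at least $1-\delta-o(1)$, the label $x_i$ lies in a list of fewer than $m$ elements determined by $(B,x_J)$.

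Let $\hat x$ attain $\phi(A)$. Reveal which of three alternatives holds: $\hat x_i=x_i$; otherwise, the list is short and contains $x_i$; or neither. This gives
$$H(x_i\mid B,x_J)\le\log3+\mathbb P(\hat x_i\ne x_i)\log m+(\delta+o(1))\log n.$$
Summing over $i$, we find for large $n$ that
$$D(\mu_A\|\mu_0)\le N\kappa-n\log n+(1-\phi(A))\,n\log\frac n{K_n}+3\delta n\log n.\tag{15}$$

**Case 2: at least $\delta n$ vertices are heavy.** Choose a maximal set of heavy vertices at mutual distances greater than $2\beta n$, and call them centers. Their balls are disjoint, so there are at most $n/m$ centers. Assign each heavy vertex to a center within distance $2\beta n$, and cut each resulting cell into groups of size $k$. At most $kn/m=\delta n/2$ vertices are left over. We may therefore select exactly $r=\lceil\delta n/(2k)\rceil\ge2$ groups, and
$$\binom r2k^2\ge\frac{\delta^2n^2}{16}=32\beta n^2.\tag{16}$$

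Let $Q$ be the orthogonal projection that averages coordinates within each selected group and fixes the others. Each grouped row is within squared Euclidean distance $8\beta n$ of its center, so $\|A-QA\|_F^2\le8\beta n^2$. Since $A$ is symmetric,
$$\|A-QAQ\|_F^2=\|A-QA\|_F^2+\|Q(A-AQ)\|_F^2\le16\beta n^2.$$
Let $\bar A_{ab}$ be the mean of $A$ between groups $a$ and $b$. Then $\sum_{a<b}k^2(1-\bar A_{ab}^2)\le8\beta n^2$. By (16), the average of $\bar A_{ab}^2$ over $a<b$ is at least $3/4$.

Put
$$\xi_{ab}=\frac1k\sum_{i\in a,\,j\in b}B_{ij},\qquad F=\sum_{a<b}(\xi_{ab}^2-1).$$
Under $\mathrm C(A,p,I)$, we have $\mathbb E\xi_{ab}^2=1-\rho^2+k^2\rho^2\bar A_{ab}^2$. Hence $\mathbb EF\ge\binom r2k^2\rho^2/2$.

Under $\mu_0$, the $\xi_{ab}$ are independent, and their even moments are at most those of a standard normal variable. For $0\le t\le1/4$, it follows that
$$\mathbb E_0e^{t(\xi_{ab}^2-1)}\le e^{-t}(1-2t)^{-1/2}\le e^{2t^2}.$$
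Take $t=\min\{k^2\rho^2,1\}/8$, and let $\nu$ have density proportional to $e^{tF}$ with respect to $\mu_0$. By (16),
$$N\kappa-D\big(\mathrm C(A,p,I)\,\|\,\nu\big)\ge\binom r2\Big(\frac{tk^2\rho^2}2-2t^2\Big)\ge\beta\min\{n^2k^2\rho^4,\ n^2\rho^2\}\ge n\log n.$$
The last step uses the definition of $k$ and $\lambda\to\infty$.

Let $\bar\nu$ be the law obtained by uniformly relabeling a sample from $\nu$. It depends only on $(n,k,r,t)$, and not on $A$. The data processing inequality gives
$$D(\mu_A\|\bar\nu)\le N\kappa-n\log n.\tag{17}$$

**Conclusion.** For any law $\mu$ on $\mathcal G_n$, we have $\mathcal C(\mathcal F)\le\max_{A\in\mathcal F}D(\mu_A\|\mu)$. Take $\mu=(\mu_0+\bar\nu)/2$. If every member of $\mathcal F$ has $\phi(A)\ge\phi$, then (15) and (17) yield
$$\mathcal C(\mathcal F)\le N\kappa-\phi\,n\log n-(1-\phi)\,n\log K_n+3\delta n\log n+\log2.$$
Apply Proposition 3 and let $\delta\to0$. ∎

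### A.5 Proof of Proposition 7

Fix $\gamma$ with $(2-4/\lambda)_+<\gamma<1$. We can then choose $\gamma'$ with $\frac\lambda4(2\gamma-\gamma^2)<\gamma'<\gamma$. Let $U$ be a set of $k=\lceil\gamma n\rceil$ vertices of $B$, and let $\Lambda_U$ be the product of the factors in (2) over pairs that meet $U$.

The variable $\log\Lambda_U$ has mean $(\frac\lambda4(2\gamma-\gamma^2)+o(1))\,n\log n$. It is a sum of at most $N$ independent terms, each with range $O(\rho)$. Hoeffding's inequality gives $\mathbb P(\Lambda_U>n^{\gamma'n})\le e^{-\Omega(n\log n)}$.

Now $\Lambda_U$ is the likelihood ratio of $(x,B)$ against the model in which all pairs meeting $U$ are replaced by independent uniform signs. In that model, $x_U$ is uniform over $k!$ possibilities given $B$ and the other labels. Hence every estimator $\hat x$ satisfies
$$\mathbb P(\hat x_U=x_U)\le e^{-\Omega(n\log n)}+\frac{n^{\gamma'n}}{k!}=e^{-\Omega(n\log n)},$$
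uniformly in $A$. A union bound over the at most $2^n$ sets $U$ gives $\phi(A)\le\gamma+o(1)$. Let $\gamma$ decrease to $(2-4/\lambda)_+$. ∎
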